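# The worst-case overshoot of the incomplete oblique projections method for inconsistent least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the iterates of the incomplete oblique projections algorithm EIOP can move away from the least-squares solution nearest to the starting point. We work in exact arithmetic, with a fixed acceptance parameter $0<\gamma<1$. Over all problems whose weighted matrix has squared norm at most $L$, the worst ratio between the error of an iterate and the initial error is asymptotic to
$$\sqrt{L/\gamma}\,\exp\Big(-\sqrt{\tfrac12\ln(1/\gamma)\ln L}\Big)\qquad (L\to\infty).$$
For the $k$-th iterate, with $k$ fixed, it is asymptotic to an explicit multiple of $L^{k/(2k+1)}$. Rank-deficient matrices with six columns and unit rows attain both asymptotics. The cause is the component of the data orthogonal to the range: without it, the error never increases. Finally, consider any compact operator of infinite rank and any inconsistent right-hand side that admits a least-squares solution. From a generic starting point, one of the iterates is unbounded as the weight of the residual tends to infinity.

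## 1. Introduction

Linear systems $Ax=b$, $A\in\Re^{m\times n}$, that come from tomography with limited data are usually inconsistent and rank deficient. They are solved by iterative methods that are stopped early, so the distance from each iterate to the solution matters as well as the limit. For Landweber's method with a convergent step size this distance never increases, and the same holds for conjugate gradients on the normal equations [7].

Scolnik, Echebest, Guardarucci and Vacchino [12] approached the problem
$$\min_{x\in\Re^n}\|b-Ax\|_{D_m}^2, \tag{1}$$
where $D_m$ is diagonal and positive definite, by alternating projections between the sets
$$\mathcal P=\{[x;r]:Ax-r=b\},\qquad \mathcal Q=\{[x;0]:x\in\Re^n\}.$$
The projection onto $\mathcal P$ is left incomplete: an inner method, ACCIM, runs until a relative test with parameter $\gamma$ is met.

Scolnik, Echebest and Guardarucci [11] extended this scheme to rank-deficient matrices under the name EIOP. Let $\bar x$ be the solution of (1) nearest to $x^0$. Their Theorem 3.5 shows, for $\gamma\le1/2$, that $\|x^k-\bar x\|^2+\|Ax^k-b\|^2_{D_m}$ decreases and that $x^k\to\bar x$. If $\|D_m^{1/2}A\|^2\le L$, it follows that
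$$\|x^k-\bar x\|\le\sqrt{1+L}\;\|x^0-\bar x\|. \tag{2}$$

One might expect the factor in (2) to be an artifact of the proof. It can be replaced by $1$ when the projections are exact, and also when the system is consistent. Moreover, noise orthogonal to the range of $A$ does not change $\bar x$, and on this ground it is regarded in [11, Section 5.3] as having no effect on the reconstructions.

We show that such noise makes (2) almost sharp. The best factor is $L^{1/2-o(1)}$, and we determine it up to a factor $1+o(1)$. We also show that large overshoots are not confined to specially built matrices: with large weights they occur generically in inconsistent ill-posed problems.

The inner method of [11] is Craig's method for the augmented system [10]. It is known in data assimilation that its iterates need not decrease the primal cost [2, 3], and conjugate gradients can be unstable on singular inconsistent systems [9]. Those results concern a single Krylov run. Ours concern iterates that have passed the acceptance test, along which the cost does decrease. We know of no earlier bound for their overshoot better than (2), and of no earlier lower bound.

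Two ingredients of our proofs are classical. The upper bound uses the sign pattern of Lanczos matrices, which underlies the monotonicity theorems of [5, 7]. The examples use the two-step zigzag of steepest descent [1].

Section 2 describes the algorithm and its elementary properties. The results are stated in Section 3 and proved in Section 4.

## 2. The projections algorithm

Norms without a subscript are Euclidean, and $R(A)$ is the range of $A$. Throughout, $0<\gamma<1$ is fixed and arithmetic is exact.

Multiplying $A$, $b$ and all residual variables by $D_m^{1/2}$ leaves the iterates $x^k$ unchanged. We therefore take $D_m=I$ and allow rows of any length. We write
$$H=A^TA,\qquad M=AA^T,\qquad J=(I+M)^{-1},\qquad r^*=A\bar x-b,$$
$$e^k=x^k-\bar x,\qquad u^k=Ae^k,\qquad r^k=Ax^k-b=r^*+u^k.$$
Here $r^*\perp R(A)$ and $e^k\in R(A^T)$. When discussing one outer step we drop the index $k$ and mark the new values with $+$.

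By formula (22) and Lemma 4.1 of [11], the inner iterates have the form $[x-A^T\mu^j;\mu^j]$. Their residuals $s^j$ are mutually orthogonal, and $\mu^j\in\operatorname{span}\{s^0,\dots,s^{j-1}\}$. The quantity $\mathcal S_j$ in the test (12) of [11] equals $(\mu^j)^T(I+M)\mu^j=r^T\mu^j$. Hence EIOP can be written as follows.

**Algorithm 1 (EIOP).** Given $x$ with $r=Ax-b\neq0$:

- Apply conjugate gradients to $(I+M)\mu=r$, starting from $\mu^0=0$, and put $s^j=r-(I+M)\mu^j$.
- Stop at the first $j\ge1$ such that
$$\|s^j\|^2\le\gamma\Delta_j,\qquad \Delta_j=\|r\|^2-r^T\mu^j. \tag{3}$$
- Set $x^+=x-A^T\mu^j$.

If $r=0$, set $x^+=x$.

Write $\mu=\mu^j$ and $s=s^j$. From $\mu=J(r-s)$ and $s\perp\mu$ we get
$$\Delta_j=r^T(I-J)r+s^TJs,\qquad r^+=\mu+s,\qquad u^+=Ju+(I-J)s. \tag{4}$$

Let $\nu$ be the spectral measure of $r$. It gives each eigenvalue of $M$ a mass equal to the squared norm of the corresponding component of $r$. Then $s^j=\varphi(M)r$, where
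$$\varphi(\lambda)=\prod_{i=1}^j\frac{\theta_i-\lambda}{\theta_i+1},\qquad 0\le\theta_1<\dots<\theta_j,$$
is orthogonal in $L^2(\nu)$ to all polynomials of lower degree. The accepted index is at most the number of atoms of $\nu$. The outer step is
$$e^+=\psi(H)e,\qquad r^+=\psi(M)r,\qquad \psi(\lambda)=\frac{1+\lambda\varphi(\lambda)}{1+\lambda}, \tag{5}$$
so it replaces $\nu$ by $\psi^2\nu$. An exact projection gives $e^+=(I+H)^{-1}e$, whatever $r^*$ may be.

**Lemma 2.1.** *Every outer step has the following properties.*

*(i) $\|s\|^2\le\frac{\gamma}{1-\gamma}\|u\|^2$ and $\|u^+\|\le\sqrt\gamma\,\|u\|+\frac12\|e\|$.*

*(ii) $\|e^+\|^2\le\|e\|^2-\|x^+-x\|^2+\frac12\|s\|^2$. If $r^*=0$, the last term can be omitted.*

*(iii) Neither $\|u\|$ nor $\|e\|^2+\frac{\gamma}{2(1-\gamma)}\|u\|^2$ increases.*

*Proof.* (i) By (3) and (4), $s^T(I-\gamma J)s\le\gamma\|u\|^2$. The matrix $I-\gamma J$ dominates both $(1-\gamma)I$ and $(I-J)^2$. Now use the last formula of (4) and $\|JA\|\le1/2$.

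(ii) We have $\|e\|^2=\|e^+\|^2+\|A^T\mu\|^2+2\mu^Tu^+$ and
$$\mu^Tu^+=\|u^+\|^2-s^Tu^+\ge-\tfrac14\|s\|^2.$$
If $r^*=0$, then $\mu^Tu^+=\mu^T(\mu+s)\ge0$.

(iii) We have
$$\|r^+\|^2=\|\mu\|^2+\|s\|^2\le r^T\mu+\|s\|^2\le\|r\|^2-(\gamma^{-1}-1)\|s\|^2.$$
Subtract $\|r^*\|^2$ from both ends and combine with (ii). □

## 3. The inconsistent case

### 3.1. Worst-case overshoot

**Definition 3.1.** Let $\Gamma_k(L)$ be the supremum of $\|e^k\|/\|e^0\|$ over all problems (1), of any size, with $\|D_m^{1/2}A\|^2\le L$, and over all starting points that are not solutions. Let $\Gamma(L)=\sup_k\Gamma_k(L)$.

Define
$$F_k(L)=\frac{(2k\gamma^kL)^{k/(2k+1)}}{\sqrt{2k+1}},\qquad F(L)=\sqrt{\frac L\gamma}\,\exp\Big(-\sqrt{\tfrac12\ln(1/\gamma)\ln L}\Big).$$
The symbol $\sim$ means that the ratio of the two sides tends to $1$.

**Theorem 3.2.** *Fix $0<\gamma<1$. As $L\to\infty$,*

*(i) $\Gamma_k(L)\sim F_k(L)$ for every fixed $k\ge1$;*

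*(ii) $\Gamma(L)\sim F(L)$.*

The lower bounds hold in the setting of [11]. We say that a problem is *normalized with noise level $\delta$* if

- $D_m=I$ and $x^0=0$;
- $A$ has unit rows, six columns and rank at most five;
- $\|r^*\|=\delta\|A\bar x\|$.

In that case $\bar x$ is the minimal norm solution.

**Theorem 3.3.** *Fix $0<\gamma<1$ and $\delta>0$. In each of the following cases there are normalized problems with noise level $\delta$, one for each large $L$, that satisfy $\|A\|^2\le L$ and the stated inequality.*

*(i) If $\delta^2>\gamma/(1-\gamma)$ and $k\ge1$ is fixed: $\|e^k\|\ge(1-o(1))F_k(L)\|e^0\|$.*

*(ii) If $\delta^2>\gamma$: $\sup_k\|e^k\|\ge(1-o(1))F(L)\|e^0\|$.*

*(iii) If $\delta^2<\gamma$: $\sup_k\|e^k\|\ge(\delta^2-o(1))F(L)\|e^0\|$.*

Thus an arbitrarily small fixed noise level already produces the worst order of growth. If the noise is removed from these same problems, the error is monotone by Lemma 2.1(ii).

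**Remark 1.** The form of $F$ comes from a competition between two effects. The noise $r^*$ pulls one zero of $\varphi$ towards the origin. An error component at an eigenvalue $\xi\gg1$ is then multiplied by about $-\xi$ at each step. The test tolerates this only while that component is hidden by the rest of $\|u\|^2$, which shrinks by about $\gamma$ per step. Growth during $k$ steps therefore requires $\xi^{2k+1}\lesssim\gamma^kL$. The resulting error $\xi^k$ is largest for $k\approx\sqrt{\ln L/(2\ln(1/\gamma))}$.

**Remark 2.** For unit rows and $D_m=I$ we have $\|A\|^2\le m$, while the examples have $m=\lceil3L\rceil$ rows. Hence the worst overshoot among such systems of $m$ equations has exact order $F(m)$.

### 3.2. Ill-posed problems

Algorithm 1 also makes sense in Hilbert spaces. Let $x^k(\tau)$ denote the iterates for the weight $D_m=\tau I$, that is, for the data $(\sqrt\tau A,\sqrt\tau b)$. With exact projections, or with consistent data, they are bounded uniformly in $k$ and $\tau$.

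**Theorem 3.4.** *Let $A:X\to Y$ be a compact operator of infinite rank between real Hilbert spaces. Let $b=A\hat x-r^*$ with $0\ne r^*\perp R(A)$, and fix $0<\gamma<1$.*

*(i) Suppose that $r^0=Ax^0-b$ has nonzero components in infinitely many eigenspaces of $AA^*$, and that $\gamma\|r^0\|^2<\|r^*\|^2$. Then $\limsup_{\tau\to\infty}\|x^1(\tau)\|=\infty$.*

*(ii) For every $x^0$ outside a meagre subset of $X$, there is a $k\ge0$ with $\gamma^k\|r^0\|^2\ge\|r^*\|^2$ such that $\limsup_{\tau\to\infty}\|x^{k+1}(\tau)\|=\infty$.*

## 4. Proofs

### 4.1. One outer step in weak norms

We call a function *admissible* if it is a positive multiple of a finite product of factors $(t_i+\lambda)^{-1}$ with $t_i\ge0$. The next lemma is a form of the sign-pattern argument mentioned in the Introduction.

**Lemma 4.1.** *Let $\sigma$ be a positive measure consisting of $N$ atoms in $(0,\infty)$. Let $P$ have degree $d\le N$, satisfy $P(0)=1$, and be orthogonal in $L^2(\sigma)$ to all polynomials of lower degree. Then, for every admissible $f$,*
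$$\int P^2f\lambda^{-1}\,d\sigma\le\int f\lambda^{-1}\,d\sigma .$$

*Proof.* If $d=0$, then $P=1$. If $d=N$, then $P$ vanishes at the atoms. So let $0<d<N$.

Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials of $\sigma$, with signs chosen so that $p_i(0)>0$. Their zeros are positive, so their leading coefficients alternate in sign. In this basis, multiplication by $\lambda$ is therefore a positive definite tridiagonal matrix $T$ with nonpositive off-diagonal entries. Every symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [14, Chapter 3]. Hence $f(T)$ is entrywise nonnegative.

The polynomial $v=(1-P)/\lambda$ has degree less than $d$, and $\int\lambda vp_i\,d\sigma=\int p_i\,d\sigma$ for $i<d$. Its coordinates thus solve a system whose matrix is the leading $d\times d$ block of $T$ and whose right-hand side is nonnegative. So they are nonnegative.

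Since $P$ is a positive multiple of $p_d$, we obtain $\int Pvf\,d\sigma\ge0$. The claim follows from $1-P^2=(1-P)^2+2\lambda Pv$. □

**Lemma 4.2.** *Suppose $e\neq0$, and let $\varphi$ be the polynomial of the $j$-th inner iterate. Let $P$ and $Q$ be the orthogonal polynomials of degree $j-1$ for $\lambda\,d\nu$ and $\lambda^2d\nu$, respectively, with $P(0)=Q(0)=1$. Then*
$$\varphi=a_0P-a_1\lambda Q,\qquad a_0,a_1\ge0,\qquad a_0+a_1\le1 .$$

*Proof.* Both measures have at least $j-1$ atoms, all in $(0,\infty)$. Hence $P$ and $Q$ exist, are unique, and have positive zeros.

The leading coefficients of $\varphi$ and $Q$ have opposite signs, so $\varphi+a_1\lambda Q$ has degree at most $j-1$ for some $a_1>0$. This polynomial is orthogonal, for $\lambda\,d\nu$, to all polynomials of degree at most $j-2$. It therefore equals $a_0P$, where $a_0=\varphi(0)\ge0$. Finally,
$$1=\varphi(-1)=a_0P(-1)+a_1Q(-1)\ge a_0+a_1.\qquad\square$$

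Here $P$ and $Q$ are the residual polynomials of the least-squares methods LSQR and LSMR (see [4]). Neither increases the error, so any growth comes from the single extra factor $\lambda$. To quantify this, put $\|e\|_f^2=e^Tf(H)e$ for $e\in R(A^T)$, with $H$ restricted to that subspace.

**Lemma 4.3.** *Let $f$ be admissible, let $t\ge1$, and put $\tilde f=f/(t+\lambda)^2$. Then $\|e^+\|_{\tilde f}\le(1+1/t)\|e\|_f$.*

*Proof.* We may assume $e\ne0$. Let $\varepsilon$ be the spectral measure of $e$ for $H$, so that $d\nu=\lambda\,d\varepsilon$ on $(0,\infty)$.

Lemma 4.1, with the measure $\lambda^2d\varepsilon$ and the function $f/\lambda$, gives $\|P(H)e\|_f\le\|e\|_f$. With $\lambda^3d\varepsilon$ and $f/\lambda^2$, it gives $\|Q(H)e\|_f\le\|e\|_f$. By (5) and Lemma 4.2,
$$\frac{|\psi(\lambda)|}{t+\lambda}\le\frac1t+a_0|P(\lambda)|+a_1|Q(\lambda)|\qquad(\lambda>0).$$
Take norms in $L^2(f\,d\varepsilon)$. □

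### 4.2. Proof of the upper bounds in Theorem 3.2

Scale the problem so that $\|e^0\|=1$. All estimates in this subsection are uniform over problems with $\|A\|^2\le L$. Put
$$f_0=\frac{\sqrt L}{\sqrt L+\lambda},\qquad \alpha=\|e^0\|_{f_0}^2\le1,\qquad \beta=\frac{\|u^0\|^2}{L}\le1 .$$
The convex function $f_0+\lambda/L$ is at most $1+L^{-1/2}$ at both ends of $[0,L]$. Hence $\alpha+\beta\le1+L^{-1/2}$.

Fix $t\ge1$. Let $k\ge1$ and $q=2k+1$, and let $\varepsilon_k$ be the spectral measure of $e^k$. Applying Lemma 4.3 $k$ times gives
$$\int f_0\,(t+\lambda)^{-2k}d\varepsilon_k\le(1+1/t)^{2k}\alpha .$$
We split $\|e^k\|^2=\int(1-f_0)\,d\varepsilon_k+\int f_0\,d\varepsilon_k$. Since $1-f_0\le\lambda/\sqrt L$ and $\|u^k\|^2\le L$, the first integral is at most $\sqrt L$. For the second we use Hölder's inequality with
$$f_0=\big[f_0\,(t+\lambda)^{-2k}\big]^{1/q}\big[f_0\,(t+\lambda)\big]^{1-1/q}.$$
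This yields
$$\|e^k\|^2\le\sqrt L+(1+1/t)\,\alpha^{1/q}\big(\|u^k\|^2+t\|e^k\|^2\big)^{1-1/q}. \tag{6}$$

*Part (i).* Fix $k$. Lemma 2.1(iii) gives $\|e^i\|^2=O(L)$, and then (6) gives $\|e^i\|^2=o(L)$ for $i\le k$. By Lemma 2.1(i), $\|u^k\|^2\le(\gamma^k\beta+o(1))L$.

The arithmetic-geometric mean inequality gives $\alpha\beta^{2k}\le(2k)^{2k}(\alpha+\beta)^q/q^q$. Substituting in (6), and using $\sqrt L=o(L^{1-1/q})$, we obtain
$$\|e^k\|^2\le(1+1/t+o(1))F_k(L)^2.$$
Since $t$ is arbitrary, $\Gamma_k\le(1+o(1))F_k$.

*Part (ii).* Put $g=\ln(1/\gamma)$ and $q_*=\sqrt{2\ln L/g}$. Taking logarithms, one verifies the identity
$$(\gamma^kL)^{k/q}=F(L)\exp\Big(-\frac{g}{4q}\big[(q-q_*)^2+1\big]\Big). \tag{7}$$
Let $G=\max\{F(L),\sup_k\|e^k\|\}$, which is finite by Lemma 2.1(iii). By Lemma 2.1(i),
$$\|u^k\|\le\sqrt{\gamma^kL}+O(G). \tag{8}$$
Take square roots in (6) and use the subadditivity of $y\mapsto y^{1-1/q}$. We get
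$$\|e^k\|\le L^{1/4}+\sqrt{1+1/t}\,(\gamma^kL)^{k/q}+CG^{1-1/q},$$
where $C$ depends only on $\gamma$ and $t$.

Let $K=\lceil q_*\rceil$. For $k\le2K$ we have $q=O(\sqrt{\ln L})$, whereas $\ln G\ge(\frac12-o(1))\ln L$. Hence $G^{-1/q}\to0$ uniformly, and
$$\|e^k\|\le\sqrt{1+1/t}\,(\gamma^kL)^{k/q}+o(G)\qquad(0\le k\le2K). \tag{9}$$

It remains to control the later iterates. For $K\le k\le2K$ we have $q\ge2q_*$, so (7) and (9) give $\|e^k\|=o(G)$. Since $\gamma^KL\le F(L)^2$, (8) gives $\|u^K\|=O(G)$. Applying Lemma 2.1(i) from $K$ to $2K$, we find
$$\|u^{2K}\|\le\gamma^{K/2}\|u^K\|+o(G)=o(G).$$
By Lemma 2.1(iii), $\sup_{k\ge2K}\|e^k\|=o(G)$.

Together with (7) and (9), this shows that $G\le\sqrt{1+1/t}\,F(L)+o(G)$. Since $t$ is arbitrary, $\Gamma\le(1+o(1))F$. □

### 4.3. EIOP on measures with five atoms

In this subsection $\xi\to\infty$, with $\xi\le2L^{1/3}$, and
$$\zeta=\xi^{3/2},\qquad \Lambda=L-1,\qquad h=\sqrt{\gamma(1-\xi^{-1/2})}.$$
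In particular $1/L=O(\xi^{-3})$ and $\zeta/L=O(\xi^{-3/2})$. The measure $\nu$ has positive masses $\nu_0,\nu_\xi,\nu_\zeta,\nu_\pm$ at the points $0,\xi,\zeta,\Lambda\pm h$. We write $V=\nu_++\nu_-$. By (4),
$$\Delta_j\ge V(1-O(1/L))\quad\text{for all } j. \tag{10}$$

We begin with the first inner iterate. Let $\rho_i=\int\lambda^id\nu$. Then
$$\mu^1=\frac{\rho_0}{\rho_0+\rho_1}\,r,\qquad \|s^1\|^2=\frac{\rho_0(\rho_0\rho_2-\rho_1^2)}{(\rho_0+\rho_1)^2},\qquad\Delta_1=\frac{\rho_0\rho_1}{\rho_0+\rho_1}.$$
So $j=1$ is accepted exactly when $\rho_0(\rho_2-\gamma\rho_1)\le(1+\gamma)\rho_1^2$. If $\nu_\xi+\nu_\zeta=o(V)$, then $\rho_1\sim LV$ and $\rho_2\sim L^2V$, and this condition reads
$$\nu_0/V\le\gamma+o(1). \tag{11}$$

The next lemma describes the steps during which the pair $\Lambda\pm h$ hides the growth at $\xi$ and $\zeta$.

**Lemma 4.4.** *Fix $c_0>\gamma$, and suppose that*
$$\nu_0\ge c_0V,\qquad \xi^2\nu_\xi+\zeta^2\nu_\zeta\le V/\xi,\qquad |\ln(\nu_+/\nu_-)|\le\xi^{-1/2}.$$
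*For large $\xi$ the accepted index is $j=2$, and the outer step replaces*
$$V,\ \ \nu_\xi,\ \ \nu_\zeta,\ \ \nu_+/\nu_-\qquad\text{by}\qquad h^2V,\ \ \xi^2\nu_\xi,\ \ \zeta^2\nu_\zeta,\ \ \nu_-/\nu_+,$$
*up to factors $1+O(1/\xi)$. The constants depend only on $\gamma$ and $c_0$.*

*Proof.* By (11), $j=1$ is rejected. Let $\theta_1<\theta_2$ be the zeros of $\varphi$ for $j=2$.

The smaller zero is the minimum of $\int\lambda p^2d\nu/\int p^2d\nu$ over nonzero polynomials $p$ of degree at most one. The choice $p=\Lambda-\lambda$ gives
$$\theta_1\le\frac{\xi\nu_\xi+\zeta\nu_\zeta+LV/\Lambda^2}{\nu_0}=O\Big(\frac{V}{\xi^2\nu_0}\Big).$$
Thus $\theta_1=O(\xi^{-2})$ and $\nu_0\varphi(0)^2\le\nu_0\theta_1^2=O(V/\xi^4)$.

Since $\int\lambda\varphi\,d\nu=0$, the zero $\theta_2$ is the mean of $\lambda$ for the measure $\lambda(\lambda-\theta_1)d\nu$. This measure has total mass at most $V$ on $\{\xi,\zeta\}$, and masses $\Lambda^2\nu_\pm(1+O(1/L))$ at $\Lambda\pm h$. Write $\nu_\pm=V(1\pm z)/2$, so that $z^2\le1/\xi$. Then $\theta_2=\Lambda+hz+O(1/L)$.

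Consequently, up to factors $1+O(1/\xi)$,
$$\varphi(\xi)=-\xi,\qquad\varphi(\zeta)=-\zeta,\qquad\varphi(\Lambda\pm h)=\pm h(1\mp z).$$
By (5), the same formulas hold for $\psi$.

Because $\nu_+(1-z)^2+\nu_-(1+z)^2=V(1-z^2)$, we get $\int\varphi^2d\nu=h^2V(1+O(1/\xi))$. By (10) and the choice of $h$, the test (3) holds for large $\xi$. The new masses are those of $\psi^2\nu$, which gives the stated values. □

The sharp constant requires a last step in which the component at $\xi$ uses almost all of the tolerance. The atom at $\zeta$ forces such a step.

**Lemma 4.5.** *Fix $c_1>\gamma/(1-\gamma)$ and $0<\gamma'<\gamma$. Suppose that*
$$\nu_0\ge c_1V,\qquad\nu_\pm\sim V/2,\qquad\nu_\xi\sim\nu_\zeta\sim\gamma'V/\xi^2 .$$
*For large $\xi$ the accepted index is $j=4$, and $\psi(\xi)\sim-\xi$.*

*Proof.* Suppose that some $j\le3$ is accepted. Since $\|u\|^2\sim V$, Lemma 2.1(i) gives
$$\int\varphi^2d\nu\le\Big(\frac\gamma{1-\gamma}+o(1)\Big)V.$$
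Therefore $\varphi(\zeta)=O(\xi)$ and $\varphi(\Lambda\pm h)=O(1)$, while $|\varphi(0)|$ stays below a constant smaller than $1$.

At the point $-1$, the Lagrange basis polynomials for the nodes $0$, $\zeta$ and $\Lambda\pm h$ take the values $1+o(1)$, $O(1/\zeta)$ and $O(\zeta/L)$, respectively. Interpolation gives $1=\varphi(-1)=\varphi(0)+o(1)$, a contradiction.

Now let $j=4$. Denote the five nodes by $\lambda_i$, and put $\omega(\lambda)=\prod_i(\lambda-\lambda_i)$. Then
$$\omega'(0)\sim-\omega'(\xi)\sim-\omega(-1)\sim\xi\zeta L^2,\qquad\omega'(\zeta)\sim\zeta^2L^2,\qquad\omega'(\Lambda\pm h)\sim\pm2hL^3 .$$
A linear functional on five nodes that annihilates all cubics is a multiple of the divided difference. Hence $\nu(\{\lambda_i\})\varphi(\lambda_i)\omega'(\lambda_i)$ does not depend on $i$.

Write $\varphi(\xi)=-c\xi$. The common value is then $O(|c|V\zeta L^2)$, so
$$\varphi(0)=O\Big(\frac{|c|V}{\xi\nu_0}\Big),\qquad\varphi(\zeta)=O(|c|\xi^{1/2}),\qquad\varphi(\Lambda\pm h)=O(|c|\zeta/L).$$
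In the interpolation formula
$$1=\varphi(-1)=\sum_i\frac{-\omega(-1)\,\varphi(\lambda_i)}{(1+\lambda_i)\,\omega'(\lambda_i)},$$
the node $\xi$ contributes $c(1+o(1))$ and the other nodes contribute $o(|c|)$. Thus $c\to1$.

The same estimates now give $\int\varphi^2d\nu\sim\gamma'V$. By (10), $j=4$ is accepted, and by (5), $\psi(\xi)\sim-\xi$. □

### 4.4. Proof of Theorem 3.3

Fix $0<\gamma'<\gamma$. Let $k=k(L)\ge1$ satisfy $k=O(\sqrt{\ln L})$, and put
$$q=2k+1,\qquad\xi=(2k\gamma^kL)^{1/q}.$$
Then $\xi\le2L^{1/3}$. Also, $\ln\xi$ is at least a positive multiple of $\sqrt{\ln L}$ for large $L$, so $k=o(\xi^{1/2})$. We choose the initial masses
$$\nu_\pm=\frac L2,\qquad\nu_\xi=\frac{\gamma'\gamma^{k-1}L}{\xi^{2k}},\qquad\nu_\zeta=\frac{\gamma'\gamma^{k-1}L}{\xi^2\zeta^{2k-2}},\qquad\nu_0=\delta^2(V+\nu_\xi+\nu_\zeta). \tag{12}$$

*The matrix.* Let $m=\lceil3L\rceil$. For large $L$, the $m$ numbers
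$$\xi,\quad\zeta,\quad\Lambda+h,\quad\Lambda-h,\quad m-\xi-\zeta-2\Lambda,\quad0,\dots,0$$
lie in $[0,L]$ and add up to $m$, so they majorize $(1,\dots,1)$. Horn's theorem [8] states that a real symmetric matrix with prescribed eigenvalues and diagonal exists whenever the eigenvalues majorize the diagonal. Hence there is a matrix $M$ with these eigenvalues and unit diagonal.

This $M$ is positive semidefinite of rank at most five. So $M=AA^T$, where $A\in\Re^{m\times6}$ has unit rows and rank at most five. Choose $r^0$ with spectral measure (12), and set $b=-r^0$ and $x^0=0$. The resulting problem is normalized with noise level $\delta$.

Since $\gamma^kL=\xi^q/(2k)$ and $\nu_\zeta\le\nu_\xi$,
$$\|e^0\|^2=\int_{\lambda>0}\frac{d\nu}\lambda\le1+\frac1{2k}+o(1). \tag{13}$$

*The iteration.* Assume either that $\delta^2>\gamma/(1-\gamma)$, or that $\delta^2>\gamma$ and $k\to\infty$. We claim that after $i\le k-1$ steps, uniformly in $i$,
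$$V\sim\gamma^iL,\qquad\nu_\xi\sim\frac{\gamma'\gamma^{k-1}L}{\xi^2\,\xi^{2(k-1-i)}},\qquad\nu_\zeta\sim\frac{\gamma'\gamma^{k-1}L}{\xi^2\,\zeta^{2(k-1-i)}},\qquad\ln\frac{\nu_+}{\nu_-}=O(k/\xi). \tag{14}$$

This holds for $i=0$, and $\nu_0\sim\delta^2L$ never changes. For $i\le k-2$, (14) gives $\xi^2\nu_\xi+\zeta^2\nu_\zeta=O(V/\xi^2)$ and implies all the hypotheses of Lemma 4.4. That lemma gives (14) for $i+1$. The errors accumulated in this induction are factors $(1+O(1/\xi))^k$ and $(1-\xi^{-1/2})^k$, and both tend to $1$.

At $i=k-1$ the hypotheses of Lemma 4.5 hold. After one more step, the mass at $\xi$ is therefore $\sim\gamma'\gamma^{k-1}L$. Dividing this mass by $\xi$ gives
$$\|e^k\|^2\ge\Big(\frac{\gamma'}\gamma-o(1)\Big)\frac{\xi^{2k}}{2k}. \tag{15}$$
By (13), $\|e^k\|^2/\|e^0\|^2\ge(\gamma'/\gamma-o(1))F_k(L)^2$.

*Parts (i) and (ii).* For (i), keep $k$ fixed. For (ii), choose $k$ with $|q-q_*|\le1$. Then $k\to\infty$ and $(2k)^{k/q}/\sqrt q\to1$, so $F_k(L)\sim F(L)$ by (7). In both cases, letting $\gamma'$ tend to $\gamma$ sufficiently slowly completes the proof.

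*Part (iii).* Take $k$ as in (ii). In (12), replace $\nu_\pm$ by $L/(2\delta^4)$ and keep the other formulas. Then $\|e^0\|\sim\delta^{-2}$.

Since $\nu_0/V\to\delta^2<\gamma$, (11) shows that the first outer step accepts $j=1$. Its multiplier is
$$\psi(\lambda)=1-\eta\lambda,\qquad\eta=\frac{\rho_0}{\rho_0+\rho_1}\sim\frac{1+\delta^2}L .$$
Thus $\psi(\xi)$ and $\psi(\zeta)$ tend to $1$. The two values $\psi(\Lambda\pm h)$ tend to $-\delta^2$ and differ by $O(1/L)$.

After this step, (14) holds with $i=0$, and $\nu_0/V\to\delta^{-2}>\gamma$. The preceding argument then gives (15) with $e^{k+1}$ in place of $e^k$. As $\xi^{2k}/(2k)\sim F(L)^2$, the claim follows on letting $\gamma'$ tend slowly to $\gamma$. □

Parts (i) and (ii) supply the lower bounds in Theorem 3.2, whose proof is now complete.

### 4.5. Proof of Theorem 3.4

After division of the residual variables by $\sqrt\tau$, the inner method solves $(I+\tau M)\mu=r$, where $M=AA^*$ and $r=Ax-b$. Formulas (3) and (4) hold with $J=(I+\tau M)^{-1}$.

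We say that $r$ has *infinite grade* if it has nonzero components in infinitely many eigenspaces of $M$. Multiplication by a nonzero polynomial in $M$ preserves this property. For such an $r$ the inner loop terminates, because $s^j\to0$ and $\Delta_j\ge\langle(I-J)r,r\rangle>0$.

Let $\pi_{j,r}$ be the orthogonal polynomial of degree $j$ for the spectral measure of $r$, with $\pi_{j,r}(0)=1$. Its coefficients are rational functions of finitely many moments, and their denominators do not vanish at vectors of infinite grade. We have $s^j=\varphi(M)r$ and $\mu^j=w(M)r$, where
$$\varphi=\frac{\pi_{j,r}}{\pi_{j,r}(-1/\tau)},\qquad w(\lambda)=\frac1\tau\cdot\frac{\varphi(-1/\tau)-\varphi(\lambda)}{\lambda+1/\tau}. \tag{16}$$
In Steps 1 to 3 we assume that $r^0$ has infinite grade, and $j_i(\tau)$ denotes the index accepted at the iterate $x^i(\tau)$.

*Step 1: some inner index does not stabilize.* Suppose that $j_0,\dots,j_{k-1}$ are constant for large $\tau$. Define
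$$\hat r^0=r^0,\qquad\hat r^{i+1}=\pi_{j_i,\hat r^i}(M)\,\hat r^i\qquad(i<k). \tag{17}$$
By (16) and induction, $r^i(\tau)\to\hat r^i$ for $i\le k$. Moreover, for large $\tau$ we have $r^i(\tau)=p_{i,\tau}(M)r^0$, where $p_{i,\tau}$ is a polynomial of bounded degree with coefficients rational in $\tau$.

Passing to the limit in (3) gives $\|\hat r^{i+1}\|^2\le\gamma\|\hat r^i\|^2$. Since $\|\hat r^k\|\ge\|r^*\|$, it follows that
$$\gamma^k\|r^0\|^2\ge\|r^*\|^2 . \tag{18}$$
Hence there is a first $k$ for which $j_k(\tau)$ is not eventually constant, and this $k$ satisfies (18). Fix it, and write $r=r^k(\tau)$ and $\hat r=\hat r^k$.

*Step 2: the test holds with equality along a sequence of weights.* For each $j$, the function $\Phi_j(\tau)=\|s^j\|^2-\gamma\Delta_j$ is rational and continuous on a half-line that does not depend on $j$. It is therefore eventually positive or eventually nonpositive. If the second case occurred for some $j$, then $j_k(\tau)$ would eventually equal the least such $j$. So every $\Phi_j$ is eventually positive, and $j_k(\tau)\to\infty$.

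Given a large $\tau_1$, the continuous function $\min_{1\le j\le j_k(\tau_1)}\Phi_j$ is nonpositive at $\tau_1$ and eventually positive. It vanishes at some $\tau\ge\tau_1$, and there the accepted iterate satisfies (3) with equality. From now on, $\tau\to\infty$ along a sequence of such values. By (4),
$$\liminf\|s\|^2\ge\gamma\lim\langle(I-J)r,r\rangle=\gamma\|\hat r-r^*\|^2>0. \tag{19}$$

*Step 3: the next iterate is unbounded.* Assume the following condition.

(C) The vector $\hat r$ has a nonzero component in every eigenspace of $M$ in which $r^0$ has one.

The closed span of $\{M^ir^0\}_{i\ge0}$ is the closed span of the components of $r^0$ in the eigenspaces, the kernel included. By (C), it is also the closed span of $\{M^i\hat r\}_{i\ge0}$.

The vectors $s$ lie in this space and are bounded. For each fixed $i$ we eventually have $s\perp M^ir$, so
$$\langle s,M^i\hat r\rangle=\langle s,M^i(\hat r-r)\rangle\to0.$$
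Therefore $s\to0$ weakly. Since $J$ is self-adjoint and converges strongly, $(I-J)s\to0$ weakly as well.

Suppose that $x^{k+1}(\tau)$ were bounded along the sequence. By (4),
$$(I-J)s=A\big(x^{k+1}(\tau)-\hat x\big)-J(r-r^*).$$
The last term tends to zero and $A$ is compact, so $(I-J)s\to0$ in norm. Now split $s$ according to the spectrum of $M$.

- The part in $(1/\tau,\infty)$ has norm at most $2\|(I-J)s\|$, so it tends to zero.
- On $(0,1/\tau]$ we have $|\varphi(\lambda)|=\prod_i|\theta_i-\lambda|/(\theta_i+1/\tau)\le1$. This part of $s$ is thus no larger than the corresponding part of $r$, which tends to zero.
- The part in the kernel is a multiple of $r^*$, so it tends to zero by weak convergence.

Hence $\|s\|\to0$, contradicting (19).

*Step 4: condition (C) holds.* In case (i), (18) forces $k=0$, and (C) is trivial.

For (ii), fix a finite sequence $j_0,\dots,j_{k-1}$ of positive integers and an eigenvalue $\lambda_*>0$ of $M$. In (17), replace each $\pi_{j,r}$ by the usual determinant whose rows are the moment vectors $(\rho_i,\dots,\rho_{i+j})$, $0\le i<j$, and $(1,\lambda,\dots,\lambda^j)$; see [6].

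The recursion then produces a vector $p(M)r^0$, where the coefficients of $p$ are continuous polynomial functions of $x^0$. When $r^0$ has infinite grade, this vector is a nonzero multiple of $\hat r^k$.

The function $x^0\mapsto p(\lambda_*)$ is not identically zero. Indeed, we can choose $x^0$ so that $r^0$ has infinite grade and involves only eigenvalues smaller than $\lambda_*$. All zeros of $p$ are then smaller than $\lambda_*$. The squared norm of the component of $r^0$ at $\lambda_*$ is also a nonzero continuous polynomial in $x^0$.

The zero set of a nonzero continuous polynomial is closed and has empty interior. There are countably many sequences and eigenvalues, so the union of all these zero sets is meagre. Outside it, $r^0$ has infinite grade and (C) holds. □

## Conclusions

The factor $\sqrt{1+L}$ implied by the convergence theorem of [11] can be lowered asymptotically to $F(L)=L^{1/2-o(1)}$, and no further. Choosing a smaller fixed $\gamma$ does not change the exponent. Noise orthogonal to the range leaves the limit of EIOP unchanged, but it can dominate the early iterates. These are statements about large norms or large weights, and they do not assert a large overshoot for the test problems of [11].

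The analysis also locates the source of the overshoot in the acceptance test. The right-hand side of (3) is $\gamma(\|x^+-x\|^2+\|r-\mu\|^2)$. If the second term is dropped, the test becomes a relative error criterion of the type introduced by Solodov and Svaiter [13]. By Lemma 2.1(ii), the distance to the solution is then nonincreasing for every problem.
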